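# THE PRICE OF THE MINIMAX CONSTANT FOR THE VALUE OF A DENSITY AND FOR OTHER LINEAR FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

An estimator of a density at a point that attains the exact asymptotic minimax risk over a Sacks–Ylvisaker class is shown to lose the optimal *rate* as soon as the Lipschitz constant is increased by any fixed amount. Coming within a factor $1+\eta$ of minimax costs a factor of exact order $(\log 1/\eta)^{2/3}$ on the larger class, for $\eta$ down to any negative power of the sample size. In Gaussian noise the loss of rate is proved for every linear functional on a convex class with closed difference set whose modulus varies regularly with index $0<r<1$, and for general losses. For squared error the cost is found with its constant when the ratio of the radii tends to infinity, and there is no cost when $r=0$ or $r=1$.

## 1. Sharp estimation and adaptation

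Suppose that $X_1,\dots,X_n$ are independent with density $f$, and that $f(0)$ is to be estimated under squared error. For $\alpha\ge1$ and $M>0$ let $SY(\alpha,M)$ be the class of densities on $[-\frac12,\frac12]$ such that

$$f(0)\le\alpha,\qquad |f(x)-f(0)|\le M|x|. \tag{1.1}$$

Write $R(\delta,f)$ for the risk of an estimator $\delta$, $R(\delta,F)$ for its supremum over a class $F$, and $R(F)$ for the minimax risk among all estimators.

The minimax risk over $SY(\alpha,M)$ is of order $n^{-2/3}$. Sacks and Ylvisaker (1981) found the asymptotically best linear estimator, and Sacks and Strawderman (1982) showed that it can be improved. Brown and Farrell (1990) and Donoho and Liu (1991) bounded the possible improvement; see Young (2026) for recent bounds of this kind in regression. The minimax constant itself is not known explicitly.

Low (1992) asked whether an efficient estimator needs to know $M$. With the linear minimax risk as benchmark, he proved that no estimator meets it throughout $[M_1,M_2]$ if $M_2/M_1>3.1$. He also noted that some estimator does if the ratio is close to one. We take the true minimax risk as benchmark and obtain an answer of a different kind.

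**DEFINITION.** A sequence of estimators is *sharp* on $F$ if $R(\delta,F)/R(F)\to1$. It is *rate optimal* on $F$ if this ratio stays bounded. For $F\subset G$ and $\eta>0$, put

$$\Psi(F,G,\eta)=\inf\{R(\delta,G):\ R(\delta,F)\le(1+\eta)R(F)\}. \tag{1.2}$$

In Section 2 we show that, for any $M_1<M_2$ and $k>0$,

$$\Psi\big(SY(\alpha,M_1),SY(\alpha,M_2),\eta\big)\asymp\Big(\frac{\log(1/\eta)}{n}\Big)^{2/3},\qquad n^{-k}\le\eta\le\tfrac12 .$$

Thus a sequence that is sharp at $M_1$ is not even rate optimal at $M_2$. If its relative excess risk is polynomially small, it pays a power of $\log n$ on a class only one percent larger. Conversely, any sequence that is rate optimal for every $M$ is sharp for none, whatever its form. The result of Sacks and Strawderman for this problem is the linear case.

Logarithmic penalties are familiar when the degree of smoothness is unknown. They are due to Lepski (1990) and Brown and Low (1996). Constants were found by Lepski and Spokoiny (1997) and Tsybakov (1998), and a theory for convex classes was developed by Efromovich and Low (1994) and Cai and Low (2005). Those penalties arise because the minimax risks of the two classes have different orders. The mechanism is expressed by the inequality of Brown and Low for a functional $T$,

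$$R(\delta,g)^{1/2}\ge|Tg-Tf|-\{I\,R(\delta,f)\}^{1/2},\qquad I=E_f(dP_g/dP_f)^2. \tag{1.3}$$

Here the two minimax risks have the same order, and a kernel estimator is rate optimal on both classes. Our main tool is a counterpart of (1.3) in which the likelihood ratio factor multiplies only the *excess* of the risk over the minimax risk. It requires no knowledge of the minimax constant or of a minimax estimator.

Section 3 applies this inequality to general linear functionals in Gaussian noise, under a regular variation assumption on the modulus. Section 4 treats other losses and confidence intervals in that setting.

## 2. Main theorem

We begin with the inequality, which holds in any model $\{P_f\}$ and for any real functional $T$. If $\delta$ has finite risk at every point of $F$, define its *margin* by

$$\gamma(\delta,F)=\sup_{\delta^*}\ \inf_{f\in F}\ \{R(\delta,f)-R(\delta^*,f)\}.$$

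This is the amount by which $\delta$ can be improved at all points of $F$ at once. Clearly

$$\gamma(\delta,F)\ge0,\qquad R(F)+\gamma(\delta,F)\le R(\delta,F). \tag{2.1}$$

**LEMMA 1.** *Let $w\ge0$ be a statistic. Suppose that to each $f\in F$ there corresponds a parameter $\tilde f$ with*

$$dP_{\tilde f}=Z_f^{-1}\,w\,dP_f,\qquad 1\le Z_f<\infty. \tag{2.2}$$

*Suppose also that there are an estimator $\delta'$ and constants $\Delta,K,s>0$ and $q<1$ such that, for all $f\in F$,*

$$|T\tilde f-Tf|\ge\Delta,\qquad P_{\tilde f}(w>K)\le q,\qquad E_{\tilde f}(\delta'-Tf)^2\le s^2 .$$

*Then every $\delta$ with finite risk on $F$ satisfies*

$$\sup_{f\in F}R(\delta,\tilde f)^{1/2}\ \ge\ \Delta(1-q)^{1/2}-\{s^2+K\gamma(\delta,F)\}^{1/2}. \tag{2.3}$$

**PROOF.** Call the left side $S$. We may assume that $S<\Delta(1-q)^{1/2}-s$. Put

$$A=\{w\le K\},\qquad \rho=(w/K)1_A,\qquad \delta^*=(1-\rho)\delta+\rho\delta'.$$

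Since $0\le\rho\le1$, convexity and (2.2) give

$$R(\delta,f)-R(\delta^*,f)\ \ge\ \frac{Z_f}{K}\,E_{\tilde f}\Big[1_A\big\{(\delta-Tf)^2-(\delta'-Tf)^2\big\}\Big]. \tag{2.4}$$

By Minkowski's inequality,

$$\big(E_{\tilde f}1_A(\delta-Tf)^2\big)^{1/2}\ge\Delta(1-q)^{1/2}-S.$$

The expectation in (2.4) is therefore at least $\{\Delta(1-q)^{1/2}-S\}^2-s^2$, which is positive. As $Z_f\ge1$, this number is at most $K\gamma(\delta,F)$. That is (2.3). □

**REMARK.** The essential assumption is that a single weight $w$ serves for all $f$. Weighting by a function of the data leaves posterior distributions unchanged, a fact well known in connection with selection effects [Dawid (1994)]. A Bayes rule for a prior on $F$, given data from $\tilde f$, therefore goes on estimating $Tf$ rather than $T\tilde f$, on average under the reweighted prior. The proof turns this observation into an explicit improvement of any estimator that follows $T\tilde f$.

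**THEOREM 1.** *Let $\alpha\ge1$, $0<M_1<M_2$ and $k>0$. Put $F=SY(\alpha,M_1)$ and $G=SY(\alpha,M_2)$. There are constants $c,C>0$ such that, for all large $n$ and all $\eta\in[n^{-k},\frac12]$,*

$$c\Big(\frac{\log(1/\eta)}n\Big)^{2/3}\le\Psi(F,G,\eta)\le C\Big(\frac{\log(1/\eta)}n\Big)^{2/3}. \tag{2.5}$$

*In particular, every sequence $\delta_n$ that is sharp on $F$ satisfies*

$$n^{2/3}\sup_{f\in G}E_f\big(\delta_n-f(0)\big)^2\to\infty. \tag{2.6}$$

**PROOF.** Write $\ell=\log(1/\eta)$. Constants depend only on $\alpha,M_1,M_2,k$, and $n$ is large throughout. For $h\le\frac12$ let $U_h=(2nh)^{-1}\#\{i:|X_i|\le h\}$. On $SY(\alpha,M)$,

$$|E_fU_h-f(0)|\le\frac{Mh}2,\qquad \operatorname{Var}_fU_h\le\frac{f(0)+Mh/2}{2nh}. \tag{2.7}$$

Taking $h=n^{-1/3}$ shows that $R(F)\le R(G)\le Cn^{-2/3}$.

Fix a function $\psi$ with Lipschitz constant at most one that vanishes outside $[-1,1]$ and has $\int\psi=0$ and $\psi(0)<0$. For $0<a\le\frac12$ put

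$$F_0=\{f\in F:f(0)\ge a\}.$$

The densities $1$ and $1+M_1n^{-1/3}\psi(n^{1/3}x)$ belong to $F_0$, and the chi-squared divergence between their $n$-fold products is bounded. The two-point bound gives

$$R(F)\ge R(F_0)\ge c_1n^{-2/3}, \tag{2.8}$$

where $c_1$ does not depend on $a$.

*Removing small values of $f(0)$.* Fix $a\le\min(\frac12,M_1/2)$ so small that $(M_1^2/4+3)a^{2/3}\le c_1$. We claim that

$$R(F)\le R(F_0)+Cn^{-1}. \tag{2.9}$$

Let $\delta_1=\min(\alpha,U_h)$ with $h=(a/n)^{1/3}$. By (2.7) and (2.8), its risk is at most $R(F_0)$ whenever $f\in F$ and $f(0)\le4a$. Let $\delta_0$ take values in $[0,\alpha]$ and satisfy $R(\delta_0,F_0)\le R(F_0)+n^{-1}$. Put $V=U_{a/M_1}$ and $\phi(v)=\min\{1,(v/a-2)_+\}$, and consider the estimator

$$\phi(V)\delta_0+(1-\phi(V))\delta_1 .$$

The bias of $V$ is at most $a/2$. By Hoeffding's inequality, $|V-E_fV|\le an^{-1/3}$ except on an event of probability at most $2\exp(-cn^{1/3})$. That event contributes $o(n^{-1})$ to the risk. Outside it there are three cases.

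- If $f(0)<a$, the estimator equals $\delta_1$.
- If $f(0)>4a$, it equals $\delta_0$.
- Otherwise both $\delta_0$ and $\delta_1$ have risk at most $R(F_0)+n^{-1}$, and $|\phi(V)-\phi(E_fV)|\le n^{-1/3}$. By convexity the contribution to the risk is at most $(1+2n^{-1/3})(R(F_0)+n^{-1})$.

This proves (2.9).

*The lower bound.* Since $\Psi$ is nonincreasing in $\eta$ and $\ell\le k\log n$, it is enough to treat $\eta\ge n^{-1/3}$. Suppose that $R(\delta,F)\le(1+\eta)R(F)$. By (2.1) and (2.9),

$$\gamma(\delta,F_0)\le C\eta\,n^{-2/3}. \tag{2.10}$$

Let $\kappa=(M_2-M_1)/(2\alpha)$ and, for small $b>0$, let $\xi(x)=\kappa b\,\psi(x/b)$. For $f\in F_0$ define the density

$$\tilde f=\frac{f(1+\xi)}{1+m_f},\qquad m_f=\int f\xi .$$

Because $\int\xi=0$, condition (1.1) gives $|m_f|\le M_1\kappa b^3$. For small $b$, uniformly over $F_0$,

$$|\tilde f(x)-\tilde f(0)|\le\frac{M_1(1+\kappa b)+\alpha\kappa}{1+m_f}\,|x|\le M_2|x|$$

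and

$$f(0)-\tilde f(0)=f(0)\,\frac{m_f-\xi(0)}{1+m_f}\ge c_2b .$$

Hence $\tilde f\in G$, and we may take $\Delta=c_2b$ in Lemma 1.

Condition (2.2) holds with

$$w=(1-M_1\kappa b^3)^{-n}\prod_{i=1}^n(1+\xi(X_i)),\qquad Z_f=\Big(\frac{1+m_f}{1-M_1\kappa b^3}\Big)^n .$$

Since $\tilde f\in G$, we have $|\int\tilde f\xi|\le M_2\kappa b^3$, and so $E_{\tilde f}w\le\exp(C_1nb^3)$. Choose $b$ by $C_1nb^3=\ell$, and note that $b\to0$ uniformly in $\eta$. By Markov's inequality we may take $K=2/\eta$ and $q=\frac12$.

Finally let $\delta'=U_h/(1+\xi(0))$ with $h=n^{-1/3}$. Then

$$\delta'-f(0)=\frac{U_h-\tilde f(0)}{1+\xi(0)}-\frac{f(0)m_f}{1+m_f}.$$

As $m_f=O(n^{-1}\log n)$, (2.7) allows $s^2=Cn^{-2/3}$. Lemma 1, applied on $F_0$, and (2.10) now give

$$R(\delta,G)^{1/2}\ge c_2b/\sqrt2-Cn^{-1/3}.$$

By (2.8), $n^{-1/3}$ is at most a constant multiple of the left side. Therefore $R(\delta,G)\ge cb^2$, which is the lower bound in (2.5).

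*The upper bound.* We limit the distance between a nearly minimax estimator and a linear one, in the spirit of Efron and Morris (1971). If $\delta$ is the point of a closed interval $J$ nearest to $\delta_0$, then for every real $\theta$,

$$(\delta-\theta)^2\le(\delta_0-\theta)^2+\operatorname{dist}(\theta,J)^2. \tag{2.11}$$

Indeed, either $\delta$ is at least as close to $\theta$ as $\delta_0$ is, or $\delta$ is the point of $J$ nearest to $\theta$.

Now take $\delta_0$ with $R(\delta_0,F)\le(1+\eta/2)R(F)$. Let $h=(\ell/n)^{1/3}$, and let $J$ have center $U_h$ and half-length $(M_1/2+t)h$. For fixed $t$ and large $n$, Bernstein's inequality gives, on $F$,

$$P_f(|U_h-E_fU_h|>th)\le2\eta^{t^2/(3\alpha)}.$$

The fourth central moment of $U_h$ is at most $C(nh)^{-2}$. By the Cauchy–Schwarz inequality,

$$E_f\operatorname{dist}(f(0),J)^2\le Cn^{-2/3}\eta^{t^2/(6\alpha)},$$

with $C$ independent of $t$. For a sufficiently large constant $t$ this is at most $\eta R(F)/2$, by (2.8) and $\eta\le\frac12$. Hence $R(\delta,F)\le(1+\eta)R(F)$. Since $|\delta-U_h|\le Ch$, (2.7) gives $R(\delta,G)\le Ch^2$. This completes (2.5).

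A sharp sequence eventually meets the constraint in (1.2) for each fixed $\eta$. Letting $n\to\infty$ and then $\eta\to0$ yields (2.6). □

## 3. Linear functionals in Gaussian noise

We now observe $Y=f+\sigma W$, where $W$ is white noise on a separable Hilbert space. Let $F$ be convex and let $T$ be linear on its span. Put

$$D=\tfrac12(F-F),\qquad F^\lambda=F+(\lambda-1)D,\qquad\lambda\ge1 .$$

If $F=-F$, then $D=F$ and $F^\lambda=\lambda F$, so $\lambda$ plays the part of $M_2/M_1$. The moduli of $F$ and $F^\lambda$ are

$$\omega(\varepsilon)=\sup\{Tg:g\in D,\ \|g\|\le\varepsilon\},\qquad\omega_\lambda(\varepsilon)=\lambda\,\omega(\varepsilon/\lambda).$$

They are concave and nondecreasing.

We make two assumptions for the rest of the paper. First, $D$ is closed, as it is when $F$ is closed and either symmetric or bounded. Second, $\omega$ is positive, $\omega(0+)=0$, and for some $r\in[0,1]$,

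$$\omega(\tau\varepsilon)/\omega(\varepsilon)\to\tau^r\quad\text{as }\varepsilon\to0,\quad\text{for all }\tau>0. \tag{3.1}$$

This includes the Hölderian moduli of Donoho and Liu (1991). For the value at a point of a function of $d$ variables with Hölder smoothness $\beta$, the index is $r=2\beta/(2\beta+d)$.

Let $\omega'$ be the right derivative of $\omega$, and put $B(\varepsilon)=\omega(\varepsilon)-\varepsilon\omega'(\varepsilon)$. Concavity and (3.1) imply

$$\varepsilon\omega'(\varepsilon)/\omega(\varepsilon)\to r. \tag{3.2}$$

Part (a) of the next lemma is standard [Donoho (1994)]. Part (b) provides a nearly extremal perturbation that has small inner product with all of $D$. It replaces the condition $\int\psi=0$ of Section 2.

**LEMMA 2.** (a) *For small $\varepsilon$ there is an affine estimator $\hat T_\varepsilon$ with standard deviation $\sigma\omega'(\varepsilon)$ whose absolute bias on $F^\lambda$ is at most $\lambda B(\varepsilon)$, for every $\lambda\ge1$.*

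(b) *Let $0<r<1$ and $0<a<1$. There is a constant $C_a$ such that, for every small $\varepsilon$, some $g\in D$ satisfies*

$$\|g\|\le\varepsilon,\qquad Tg\ge(1-a)\omega(\varepsilon),\qquad\sup_{f\in D}|\langle g,f\rangle|\le C_a\varepsilon^2 .$$

**PROOF.** On $D$ we have $|Tf-Tf'|\le2\omega(\|f-f'\|/2)$. So $T$ is continuous and affine on a closed convex set, and hence weakly upper semicontinuous there. The supremum defining $\omega(\varepsilon)$ is thus attained at some $g_\varepsilon$. Since $\omega$ is strictly increasing near zero, $\|g_\varepsilon\|=\varepsilon$ for small $\varepsilon$.

By concavity of $\omega$, the point $g_\varepsilon$ maximizes $Tf-\omega'(\varepsilon)\|f\|$ over $D$. Put $u_\varepsilon=\omega'(\varepsilon)g_\varepsilon/\varepsilon$. Differentiating along segments from $g_\varepsilon$ and using $D=-D$ gives

$$|Tf-\langle u_\varepsilon,f\rangle|\le B(\varepsilon),\qquad f\in D. \tag{3.3}$$

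Hence $Tf-\langle u_\varepsilon,f\rangle$ varies by at most $2B(\varepsilon)$ on $F$. Adding the midpoint of its range to $\langle u_\varepsilon,Y\rangle$ proves (a).

For (b), fix $\tau>1$ and put

$$\kappa=\frac{\omega'(\tau\varepsilon)}{\tau\omega'(\varepsilon)},\qquad g=\frac{g_\varepsilon-\kappa g_{\tau\varepsilon}}{1+\tau\kappa}=\frac{\varepsilon\,(u_\varepsilon-u_{\tau\varepsilon})}{\omega'(\varepsilon)(1+\tau\kappa)} .$$

The first expression for $g$ shows that $g\in D$ and $\|g\|\le\varepsilon$. By (3.1) and (3.2), $\kappa\to\tau^{r-2}$, and so

$$\frac{Tg}{\omega(\varepsilon)}\to\frac{1-\tau^{2r-2}}{1+\tau^{r-1}} .$$

As $r<1$, this exceeds $1-a$ for large $\tau$. The second expression and (3.3) give, for $f\in D$,

$$|\langle g,f\rangle|\le\varepsilon\{B(\varepsilon)+B(\tau\varepsilon)\}/\omega'(\varepsilon).$$

This is $O(\varepsilon^2)$ because $r>0$. □

Let $\varrho(\tau)$ be the minimax risk for the mean of a $N(\theta,1)$ variable with $|\theta|\le\tau$. Restricting to segments of $F^\lambda$ gives the familiar bound

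$$R(F^\lambda)\ge\omega_\lambda(\tau\sigma)^2\varrho(\tau)/\tau^2. \tag{3.4}$$

Together with Lemma 2(a) at $\varepsilon=\sigma$, this shows that for small $\sigma$,

$$\varrho(1)\,\omega(\sigma)^2\le R(F)\le\omega(\sigma)^2,\qquad R(F^\lambda)\le\lambda^2\omega(\sigma)^2. \tag{3.5}$$

**THEOREM 2.** *Assume the conditions above, and let $0<\eta\le\frac12$ and $\ell=\log(1/\eta)$.*

(a) *If $0<r<1$, then for each $\lambda>1$ there are $c,C,\varepsilon_0>0$ such that*

$$c\,\omega(\sigma\sqrt\ell)^2\le\Psi(F,F^\lambda,\eta)\le C\,\omega(\sigma\sqrt\ell)^2\qquad\text{whenever }\sigma\sqrt\ell\le\varepsilon_0. \tag{3.6}$$

*The same lower bound holds for $R(\delta,F^\lambda)$ under the weaker hypothesis $\gamma(\delta,F)\le\eta R(F)$.*

(b) *Let $0<r<1$ and define $z>0$ by*

$$z^2=2\log\frac{\omega_\lambda(\sigma)^2}{\eta\,\omega(\sigma)^2}. \tag{3.7}$$

*Let $\sigma\to0$ and $\lambda\to\infty$, with $\eta$ varying in any way such that $\sigma z/\lambda\to0$. Then*

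$$\Psi(F,F^\lambda,\eta)=(1+o(1))\,\omega_\lambda(\sigma z)^2. \tag{3.8}$$

(c) *If $r=0$ or $r=1$, then $\hat T_\sigma$ is sharp on $F^\lambda$, as $\sigma\to0$, for every fixed $\lambda\ge1$.*

**PROOF.** *Lower bounds.* Put $\mu=\lambda-1$ and $\xi=\mu g$, with $g$ from Lemma 2(b). For $f\in F$ let $\tilde f=f+\xi\in F^\lambda$. On $F$ the quantity $\langle\xi,f\rangle$ varies by at most $2C_a\mu\varepsilon^2$. Call its infimum $m$. Then (2.2) holds with

$$w=\exp\{(\langle\xi,Y\rangle-m-\|\xi\|^2/2)/\sigma^2\},\qquad Z_f=\exp\{(\langle\xi,f\rangle-m)/\sigma^2\}.$$

Under $P_{\tilde f}$, the variable $\sigma^2\log w$ is normal with mean $\langle\xi,f\rangle-m+\|\xi\|^2/2$ and standard deviation $\sigma\|\xi\|$. Hence $P_{\tilde f}(w>K)\le1-\Phi(t)$, where $\Phi$ is the standard normal distribution function, if $t\ge0$ and

$$\log K=(2C_a\mu+\mu^2/2)\,\varepsilon^2/\sigma^2+t\mu\varepsilon/\sigma. \tag{3.9}$$

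Let $\delta'$ be a nearly minimax estimator for $F$, applied to $Y-\xi$. We can then take $s^2$ arbitrarily close to $R(F)$, and Lemma 1 gives

$$R(\delta,F^\lambda)^{1/2}\ge(1-a)\mu\,\omega(\varepsilon)\Phi(t)^{1/2}-\{R(F)+K\gamma(\delta,F)\}^{1/2}. \tag{3.10}$$

Suppose that $\gamma(\delta,F)\le\eta R(F)$. By (2.1), this holds for every estimator allowed in (1.2).

For (a), take $a=\frac12$, $t=0$ and $\varepsilon=c_1\sigma\sqrt\ell$, with $c_1\le1$ so small that $K\le1/\eta$. The subtracted term in (3.10) is at most $\{2R(F)\}^{1/2}\le\{2R(\delta,F^\lambda)\}^{1/2}$. Move it to the left side and use $\omega(\varepsilon)\ge c_1\omega(\sigma\sqrt\ell)$. The lower bound follows.

For (b), note that $\omega_\lambda(\sigma)/\omega(\sigma)$ is nondecreasing in $\lambda$ and tends to $\lambda^{1-r}$ for fixed $\lambda$. Therefore $z\to\infty$. Take $\varepsilon=(1-a)\sigma z/\lambda$ and $t=\sqrt z$. Then eventually

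$$\log K\le2C_az^2/\lambda+(1-a)^2z^2/2+z^{3/2}\le z^2/2 .$$

By (3.5) and (3.7), the subtracted term in (3.10) is at most $\sqrt2\,\omega_\lambda(\sigma)$. This is $o(\omega_\lambda(\sigma z))$, since $r>0$, $z\to\infty$ and $\sigma z/\lambda\to0$. By concavity, the first term is at least $(1-o(1))(1-a)^2\omega_\lambda(\sigma z)$. Now let $a\to0$.

*Upper bounds.* For any $\lambda>1$ define $z$ by (3.7). Choose a constant $C_0>0$ with $8e^{-C_0^2/2}\le\varrho(1)$, and put

$$y=z+C_0,\qquad\varepsilon=\frac{\sigma(y+1)}{\lambda+1},\qquad v=\sigma\omega'(\varepsilon).$$

Since $\omega(x)/x$ is nonincreasing,

$$v\le\sigma\omega(\varepsilon)/\varepsilon\le\omega_{\lambda+1}(\sigma)\le2\omega_\lambda(\sigma).$$

Take $\delta_0$ with $R(\delta_0,F)\le(1+\eta/2)R(F)$. Let $\delta$ be the point nearest to $\delta_0$ in the interval $\hat T_\varepsilon\pm(B(\varepsilon)+yv)$. With $N$ standard normal, (2.11) shows that on $F$ the risk increases by at most

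$$v^2E(|N|-y)_+^2\le v^2e^{-y^2/2}\le4\eta\,\omega(\sigma)^2e^{-C_0^2/2}\le\eta R(F)/2 .$$

So $\delta$ meets the constraint in (1.2). On the larger class,

$$R(\delta,F^\lambda)^{1/2}\le(\lambda+1)B(\varepsilon)+(y+1)v=\omega_{\lambda+1}(\sigma(y+1)). \tag{3.11}$$

In case (a), $z^2\le2\ell+4\log\lambda$, so $y+1\le C\sqrt\ell$. In case (b), $(y+1)/z\to1$ and $(\lambda+1)/\lambda\to1$. In both cases $\varepsilon$ is small, as Lemma 2 requires, and the upper bound follows from (3.11) by concavity.

*The extreme indices.* By Lemma 2(a) and (3.2),

$$R(\hat T_\sigma,F^\lambda)\le\{\lambda^2(1-r)^2+r^2+o(1)\}\,\omega(\sigma)^2 .$$

By (3.4), for every $\tau>0$,

$$\liminf_{\sigma\to0} R(F^\lambda)/\omega(\sigma)^2\ge\lambda^{2-2r}\tau^{2r-2}\varrho(\tau).$$

If $r=1$, let $\tau\to\infty$ and use $\varrho(\tau)\to1$. If $r=0$, let $\tau\to0$ and use $\varrho(\tau)/\tau^2\to1$. In each case the two bounds agree. □

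**COROLLARY.** *Under the assumptions of this section, fix $\lambda>1$ and let $\sigma\to0$. An estimator that is sharp on $F$ and rate optimal on $F^\lambda$ exists if and only if $r=0$ or $r=1$.*

*If $0<r<1$ and $\delta_\sigma$ is rate optimal on $F^\lambda$, there are $c>0$ and estimators $\delta^*_\sigma$ such that, for all small $\sigma$,*

$$R(\delta_\sigma^*,f)\le R(\delta_\sigma,f)-cR(F)\qquad\text{for every }f\in F. \tag{3.12}$$

**PROOF.** Let $0<r<1$, and suppose that $\gamma(\delta_\sigma,F)/R(F)\to0$ along a sequence. By Theorem 2(a) and (3.1), $\liminf R(\delta_\sigma,F^\lambda)/\omega(\sigma)^2\ge c\ell^r$ along that sequence, for arbitrarily large $\ell$. By (3.5) this contradicts rate optimality. So (3.12) holds, and it excludes sharpness. The remaining assertion is Theorem 2(c). □

**REMARK.** For the value at zero of a function on $[-\frac12,\frac12]$ with Lipschitz constant $M_1$, we have $\omega(\varepsilon)=(3M_1\varepsilon^2/2)^{1/3}$ for small $\varepsilon$. With $M_2=\lambda M_1$, (3.8) reads

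$$\Psi\sim\Big\{\sigma^2M_2\Big(2\log\frac{M_2}{M_1}+3\log\frac1\eta\Big)\Big\}^{2/3}.$$

The first logarithm is a penalty of Lepski's type. The second is the price of the minimax constant. For a fixed ratio $M_2/M_1$ we have determined the order of $\Psi$ but not its constant.

## 4. Other losses and confidence intervals

The loss of rate is not caused by rare large errors, nor is it special to squared error. Let $L:[0,\infty)\to[0,\infty)$ be nondecreasing and of at most polynomial growth, with $L(0+)<L(\infty)\le\infty$. We use the loss $L(|\delta-Tf|/\omega(\sigma))$ and allow randomized estimators.

**THEOREM 3.** *Assume the conditions of Section 3 with $0<r<1$. Suppose that the maximum risk of $\delta_\sigma$ over $F$, under this loss, exceeds the minimax risk by $o(1)$ as $\sigma\to0$. Then, for every $\lambda>1$ and $H<\infty$,*

$$\inf_{f\in F^\lambda}P_f\big(|\delta_\sigma-Tf|\le H\omega(\sigma)\big)\to0. \tag{4.1}$$

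**PROOF.** Measure all errors in units of $\omega(\sigma)$. On $F$ the absolute error of $\hat T_\sigma$ is at most $Q=1+|N|$, with $N$ standard normal. In particular the minimax risk is bounded.

Suppose that the infimum in (4.1) is at least $4p>0$ along a sequence. Choose $m_0$ with $P(Q>m_0)\le p$. Let $m\ge m_0$ be a constant to be fixed below.

Construct $\xi$, $w$ and $K$ as in the proof of Theorem 2, with $a=\frac12$, $\Phi(t)=1-p$ and $\varepsilon=\tau\sigma$. Since $r>0$, we can fix $\tau$ so that $T\xi>(H+3m)\omega(\sigma)$ for small $\sigma$. By (3.9), $K$ does not depend on $\sigma$. Put

$$\delta'=\hat T_\sigma(Y-\xi),\qquad A=\{w\le K,\ |\delta_\sigma-\delta'|>2m\,\omega(\sigma)\}.$$

Let $f\in F$. Under $P_{f+\xi}$ we have $|\delta'-Tf|\le Q\omega(\sigma)$. The three events

$$|\delta_\sigma-T(f+\xi)|\le H\omega(\sigma),\qquad Q\le m_0,\qquad w\le K$$

hold together with probability at least $2p$, and together they imply $A$. Thus

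$$P_{f+\xi}(A,\ Q\le m_0)\ge2p. \tag{4.2}$$

Moreover $|\delta_\sigma-Tf|>m\,\omega(\sigma)$ on $A\cap\{Q\le m\}$.

Given an estimator $\delta''$, replace $\delta_\sigma$ by $\delta''$ with probability $(w/K)1_A$. As in (2.4), the risk at $f$ falls by $Z_f\Gamma_f/K$, where

$$\Gamma_f=E_{f+\xi}\,1_A\Big\{L\Big(\frac{|\delta_\sigma-Tf|}{\omega(\sigma)}\Big)-L\Big(\frac{|\delta''-Tf|}{\omega(\sigma)}\Big)\Big\}.$$

If $L$ is unbounded, take $\delta''=\delta'$. Then $\Gamma_f\ge2pL(m)-EL(Q)$.

If $L$ is bounded, put $\bar L=L(\infty)-L$ and choose $d>0$ with $\bar L(d)>0$. Take $\delta''=\delta'+\omega(\sigma)V$, where $V$ is independent and uniform on $[-m_0-d,m_0+d]$. By (4.2),

$$\Gamma_f\ge\frac{2p\,d\,\bar L(d)}{m_0+d}-\bar L(m)-\bar L(0)P(Q>m).$$

In either case a large $m$ makes $\Gamma_f$ exceed a positive constant independent of $f$ and $\sigma$. Since $Z_f\ge1$, the maximum risk over $F$ has been reduced by a fixed amount along the sequence. This contradicts the hypothesis. □

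**REMARK.** Take $L(x)=1\{x>H\}$ with $H>0$. Among intervals of half-length $H\omega(\sigma)$, those with asymptotically the best guaranteed coverage on $F$ have guaranteed coverage tending to zero on every $F^\lambda$ with $\lambda>1$. By contrast, Lemma 2(a) and (3.2) show that intervals of the same length centered at $\hat T_\sigma$ keep a positive guaranteed coverage for every fixed $\lambda$.
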